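\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,mathtools,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\osc}{\operatorname{osc}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Communities in the Kuramoto Model from Random Phases]{Communities in the Kuramoto Model from Random Phases: Clusterization, a Coupling Threshold and Exact Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

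\begin{abstract}
Oscillators coupled through a network with communities are observed to synchronize within each community first, and then to interact as a few rigid units. For the Kuramoto Stochastic Block Model (KSBM), Nguy\^en, Lee and Stolz derived the equation of these units, assuming that the communities have already clustered. We prove that they do cluster. For sufficiently assortative KSBMs with communities of size $m$, small frequency heterogeneity and uniformly random initial phases, with high probability every oscillator joins its community by time $O(\log m)$ and stays there forever. The mean-field equation then holds with an error quadratic, rather than linear, in the width of the clusters. We also determine the law of the phases at which the clusters form. This reveals a threshold at order $1/\log m$ for the ratio of inter- to intra-community coupling. Up to this order the communities form at distinct phases; above it, communities with equal mean frequencies and equal total coupling are aligned from the outset. Finally, up to the threshold, we prove that the lead matrix of a single trajectory recovers all communities exactly.
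\end{abstract}

\maketitle

\section{Introduction}

To infer the structure of a network from its activity, one needs to know whether the structure is ever visible in the dynamics, and when. We study this question for phase oscillators organized in communities.

\subsection{Motivation: Transient Community Structure}
Two groups of oscillators with the same intrinsic frequencies can look identical at steady state although they are barely connected. They may still be told apart earlier, because densely connected groups synchronize first \cite{Arenas}. This is relevant to neuroscience, where activity is much easier to record than connectivity. It calls for an analysis that starts from a disordered state and follows every oscillator until the groups have formed.

\subsection{Kuramoto Stochastic Block Model}
Nguy\^en, Lee and Stolz \cite{NLS} studied the Kuramoto model on a stochastic block model with $n$ communities of $m$ nodes. Their Mean-Field KSBM theorem \cite[Theorem 2.5]{NLS} states that \emph{if} the communities are $\epsilon$-clustered, then their mean phases follow an $n$-oscillator Kuramoto model up to an error $O(\epsilon)$. They describe the preceding \emph{clusterization} regime by assuming that the phases are Gaussian at all times \cite[Hypothesis 2.6 and Theorem 2.8]{NLS}. They recover communities from lead matrices in simulations, and leave conditions for exact recovery open.

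Other existing results do not supply the clustering assumption. The mean-field limits of \cite{CM,KM}, on which \cite{NLS} relies, hold on bounded time intervals, where uniformly random phases remain incoherent. Coppini \cite{Coppini} reaches long times for noisy oscillators on homogeneous graphs. Abdalla \emph{et al.} \cite{Abdalla} and Nagpal \emph{et al.} \cite{Nagpal} prove eventual synchronization of identical oscillators, and Menara \emph{et al.} \cite{Menara} study local stability of clustered states.

For all-to-all interactions, it is known that sampling fluctuations drive particles away from an unstable uniform state in logarithmic time; see Garnier \emph{et al.} \cite{GPY} and the related instability result of Han-Kwan and Nguyen \cite{HN}. The closest rigorous analysis we know is that of Bruno \emph{et al.} \cite{BPA}. It follows the empirical measure of identical particles through this escape, and we use the same division into a linear and a nonlinear stage. Our reduced equations are those of Ott and Antonsen \cite{OA,PR}, and we use the M\"obius structure of \cite{WS,MMS}. Kuehn and Landi \cite{KL} recently related these equations to the unstable manifolds of the finite all-to-all model. In our setting the disorder in the graph and frequencies can be much larger than the fluctuation that starts the escape. Moreover, control of the empirical measure does not suffice, since a single stray oscillator violates the clustering assumption.

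\subsection{Contribution 1: Temporal Regimes without Clustering or Gaussian Assumptions}
Our main result, Theorem~\ref{thm:main}, proves the clustering assumption of \cite[Theorem 2.5]{NLS} for sufficiently assortative models. It holds for all times after $O(\log m)$, and it improves the error from $O(\epsilon)$ to $O(\epsilon\min(\epsilon,\eta))$, where $\eta$ is the ratio of inter- to intra-community coupling. The error is therefore small compared to the coupling term even when $\eta\to0$.

We also show that the phase distribution during clusterization is asymptotically wrapped Cauchy, and we identify the random initial condition of the mean-field regime. One might expect distinct clusters to appear whenever $\eta\to0$. We show that the correct condition is $\eta\log m=O(1)$.

\subsection{Contribution 2: Exact Community Recovery}
When $\eta\log m=O(1)$, we prove that the medoid iteration of the structural community estimation algorithm of \cite{NLS}, applied to one lead matrix, produces exactly the true communities. This includes communities with equal mean frequencies. If $n$ is unknown, we use a stopping rule different from theirs.

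\subsection{Outline}
Section~\ref{sec:dyn} contains the model and the results on its dynamics. Section~\ref{sec:det} treats community detection, and Section~\ref{sec:disc} discusses the limits of our results. The proofs are in Appendix~\ref{app}.

\section{Kuramoto Stochastic Block Model and its Dynamics}\label{sec:dyn}

\subsection{Kuramoto Stochastic Block Model}
Fix $n\ge2$ and let $N=nm$. Partition $[N]$ into communities $G_1,\dots,G_n$ of size $m$, and write $\phi(i)=r$ for $i\in G_r$. Limits are taken as $m\to\infty$, and \emph{with high probability} means with probability tending to one.

\begin{definition}
(Kuramoto Stochastic Block Model \cite{NLS})\\
Let $(P_{rs})$ and $(C_{rs})$ be symmetric nonnegative $n\times n$ matrices. Let $A$ be symmetric, with independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{\phi(i)\phi(j)})$ for $i\le j$, and put $W_{ij}=C_{\phi(i)\phi(j)}A_{ij}$. The KSBM is
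\begin{equation}\label{eq:ksbm}
\dot\theta_i=\omega_i+\sum_{j}W_{ij}\sin(\theta_j-\theta_i),
\end{equation}
where $\omega_i\sim\mathcal N(\mu_{\phi(i)},\sigma^2)$ and $\theta_i(0)$ is uniform on the circle. The graph, the frequencies and the initial phases are all independent.
\end{definition}

Loops do not affect the dynamics. All parameters except $n$ may depend on $m$. We set
\[
K_{rs}=mP_{rs}C_{rs},\qquad d=\frac1{\max_{r,s}C_{rs}},\qquad \epsilon_m=(\sigma+d^{-1/2})\sqrt{\log m}.
\]
We choose the unit of time so that $\max_rK_{rr}=1$, and assume that $K$ and $\mu$ are bounded. Then $d\le m$, and for uniform weights $d$ is the largest mean degree within a community. Fixed $P$ with $C_{rs}\asymp1/N$ gives the dense case $d\asymp m$.

\begin{definition}
($\eta$-Assortative KSBM)\\
A KSBM is \emph{$\eta$-assortative} if $K=I+\eta B$, where $\eta\ge1/N$ and $B$ is a fixed symmetric matrix with zero diagonal and entries in $[0,1]$.
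\end{definition}

We include under this definition the \emph{assortative KSBM} of \cite{NLS}. There the communities are complete, each node adds an edge to a uniform node outside its community, and all weights are $\kappa/N$. In our time unit it has $d=m$ and $\eta\sim2/(m(n-1))$, and its frequencies are multiplied by $n/\kappa$.

For a vector $v$, let $\avg v_r=m^{-1}\sum_{i\in G_r}v_i$. Define
\begin{gather*}
a_i=\omega_i-\mu_{\phi(i)},\qquad \omega_{G_r}=\avg\omega_r,\qquad \hat K_{rs}=\frac1m\sum_{i\in G_r,\,j\in G_s}W_{ij},\\
E_{ij}=W_{ij}-\frac{K_{\phi(i)\phi(j)}}m,\qquad \Delta=\max_{i,s}\Big|\sum_{j\in G_s}E_{ij}\Big|.
\end{gather*}

\begin{lemma}\label{lem:reg}
(Regular Realisations)\\
If $d\ge\log m$, there is a constant $C$ such that with high probability
\[
\|E\|_{\rm op}\le\delta:=Cd^{-1/2},\qquad \Delta\le C\sqrt{\log m/d},
\]
\[
\max_i|a_i|\le2\sigma\sqrt{\log m},\qquad \avg{a^4}_r\le4\sigma^4,\qquad |\avg a_r|\le\sigma m^{-1/3}.
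\]
In the $\eta$-assortative case, also $\hat K_{rs}=(1+o(1))K_{rs}$.
\end{lemma}
\begin{proof} Appendix~\ref{app:model}. \end{proof}

From now on we fix any sequence of realisations $(A,\omega)$ with these properties, so probabilities refer to the initial phases only. By the lemma, statements that hold with high probability also do so under the joint law.

\subsection{Analysis of KSBM Dynamics}

\subsubsection{Mean-Field KSBM}
The system is \emph{$\epsilon$-clustered} at time $t$ if the phases of each community lie in an arc of length $\epsilon$. The mean phase $\theta_{G_r}$ is then the average of the phases of $G_r$ within that arc.

\begin{theorem}\label{thm:main}
(Unconditional Mean-Field KSBM)\\
For every $n$ and $c\in(0,1]$ there are $\eta_0>0$ and $C_*<\infty$ with the following property. Consider an $\eta$-assortative KSBM such that
\begin{equation}\label{eq:standing}
\eta\le\eta_0,\qquad d\ge m^c,\qquad \sigma\sqrt{\log m}\to0,
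\end{equation}
and such that at least one of the following holds:
\begin{enumerate}
\item[(a)] $(\sigma+d^{-1/2})\sqrt{m/d}\,\log m\to0$, which for $d\asymp m$ means $\sigma\log m\to0$;
\item[(b)] $\eta\log m=O(1)$;
\item[(c)] $\mu_1=\dots=\mu_n$ and $B$ is irreducible.
\end{enumerate}
Then with high probability, simultaneously for all $t\ge C_*\log m$, the system is $C_*\epsilon_m$-clustered and, for all $r\in[n]$,
\begin{equation}\label{eq:mf}
\Big|\dot\theta_{G_r}-\omega_{G_r}-\sum_{s}\hat K_{rs}\sin(\theta_{G_s}-\theta_{G_r})\Big|\le C_*\epsilon_m\min(\epsilon_m,\eta).
\end{equation}
\end{theorem}
\begin{proof} Appendix~\ref{app:main}. \end{proof}

Case (a) allows a fixed coupling ratio and arbitrary bounded mean frequencies. Case (b) covers the assortative KSBM of \cite{NLS} with fixed frequency parameters whenever $\kappa\gg\sqrt{\log m}$ in its original units. Replacing $\omega_{G_r}$ and $\hat K$ in \eqref{eq:mf} by $\mu_r$ and $K$ costs $O(\epsilon_m)$ and gives the equation of \cite{NLS}.

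\begin{remark}
(Optimality of the Width)\\
The condition on $\sigma$ in \eqref{eq:standing} is necessary. Suppose the system is $\epsilon$-clustered during a unit time interval, with $\epsilon\le1$. For $i,j\in G_r$ we have $\dot\theta_i-\dot\theta_j=\omega_i-\omega_j+O(\epsilon+\Delta)$, and integration gives $|\omega_i-\omega_j|=O(\epsilon+\Delta)$. With high probability the Gaussian frequencies of $G_r$ have range at least $\sigma\sqrt{\log m}$. Hence $o(1)$-clustering requires $\sigma\sqrt{\log m}\to0$, and $\epsilon_m$ has the optimal order when $\sigma\gg d^{-1/2}$.
\end{remark}

\subsubsection{Cauchy KSBM}
To describe clusterization we use the order parameters $z_r=\avg{e^{\ii\theta}}_r$. Let $Z$ solve the Ott--Antonsen system
\begin{equation}\label{eq:oa}
\dot Z_r=\ii\mu_rZ_r+\tfrac12\big((KZ)_r-\overline{(KZ)_r}\,Z_r^2\big)
\end{equation}
with $Z(0)=z(0)$. Its linearization at zero is $M=K/2+\ii\operatorname{diag}(\mu)$. By the central limit theorem, $\sqrt m\,z(0)$ converges in law to a vector $\xi$ of independent standard complex Gaussians. The next result requires no assortativity and allows much sparser graphs.

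\begin{theorem}\label{thm:oa}
(Cauchy KSBM)\\
Suppose that $d/\log^3m\to\infty$ and $\sigma\sqrt{\log m}\to0$. Let $\lambda$ range in a compact subset of $(0,\infty)$, put $t_m=\log m/(2\lambda)$, and assume $\|e^{tM}\|_{\rm op}\le C_0e^{\lambda t}$ on $[0,2t_m]$ for a constant $C_0$. Then for all fixed $S>0$ and integers $k\ge1$,
\[
\sup_{0\le t\le t_m+S}\max_r\big|\avg{e^{\ii k\theta(t)}}_r-Z_r(t)^k\big|\to0\quad\text{in probability}.
\]
Suppose also that $K,\mu,\lambda$ and $\Gamma=m^{-1/2}e^{t_mM}$ converge, and denote their limits by the same letters. Then $(\sqrt m\,z(0),z(t_m+\cdot))$ converges in law, locally uniformly, to $(\xi,Y)$, where $Y$ is the unique solution of \eqref{eq:oa} on $\R$ with
\begin{equation}\label{eq:Y}
Y(s)=e^{sM}\Gamma\xi+O(e^{2\lambda s})\qquad(s\to-\infty).
\end{equation}
\end{theorem}
\begin{proof} Appendix~\ref{app:oa}. \end{proof}

If $M$ is normal, or fixed and diagonalizable, one can take for $\lambda$ the largest real part of an eigenvalue. The moments $Z_r^k$ are those of a wrapped Cauchy law. A wrapped Gaussian would have $|\avg{e^{2\ii\theta}}_r|=|z_r|^4$, so the Gaussian approximation does not become exact as $m\to\infty$.

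\subsubsection{Clusterization Time and Coupling Threshold}

\begin{corollary}\label{cor:time}
(Clusterization Time)\\
Consider an $\eta$-assortative KSBM with $\eta\log m=O(1)$, $d/\log^3m\to\infty$ and $\sigma\sqrt{\log m}\to0$. Put $\zeta=e^{M\log m}z(0)$. Every subsequential limit law of $\zeta$ is a nondegenerate complex Gaussian, and
\begin{equation}\label{eq:profile}
z_r(\log m+s)-\frac{\zeta_re^{(1/2+\ii\mu_r)s}}{\sqrt{1+|\zeta_r|^2e^{s}}}\to0
\end{equation}
in probability, locally uniformly in $s$. Let $\tau_r$ be the first time at which $|z_r|^2=1/2$. If $\eta\log m\to0$, the variables $\tau_r-\log m$ converge in law to independent standard Gumbel variables. If $\eta\log m\to\beta$ and the $\mu_r$ are equal, $\zeta$ converges in law to $e^{\beta B/2}\xi$.
\end{corollary}
\begin{proof} Appendix~\ref{app:oa}. \end{proof}

Thus the communities stay incoherent for a time close to $\log m$. During this time the weak coupling correlates their fluctuations, with limiting covariance $e^{\beta B}$. This is the source of the threshold below.

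\begin{theorem}\label{thm:thr}
(Threshold for the Transient Regime)\\
Consider an $\eta$-assortative KSBM satisfying \eqref{eq:standing}.
\begin{enumerate}
\item[(i)] Suppose $\eta\log m=O(1)$, and let $\Psi$ solve
\[
\dot\Psi_r=\omega_{G_r}+\sum_s\hat K_{rs}\sin(\Psi_s-\Psi_r),\qquad\Psi_r(\log m)=\arg\zeta_r.
\]
For every fixed $S$ and every sequence $s_m\to\infty$,
\[
\sup_{\log m+s_m\le t\le S/\eta}\max_r|z_r(t)-e^{\ii\Psi_r(t)}|\to0\quad\text{in probability}.
\]
For deterministic $t_*\in[\log m,S/\eta]$, every subsequential limit law of $\Psi(t_*)$ has a density on the $n$-torus. In particular, the limiting community phases are almost surely distinct.
\item[(ii)] Suppose $\eta\log m\to\infty$, the $\mu_r$ are equal, and $B$ is irreducible with constant row sums. Then
\[
\sup_{t\ge0}\max_{r,s}|z_r(t)-z_s(t)|\to0\quad\text{in probability}.
\]
\end{enumerate}
\end{theorem}
\begin{proof} Appendix~\ref{app:thr}. \end{proof}

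\section{Path Signatures for Community Detection}\label{sec:det}

\subsection{Lead Matrix}
The lead matrix \cite{BS} of a path $\gamma$ on $[t,t']$ is the antisymmetric part of its level two signature,
\[
L_{ij}(\gamma)=\frac12\int_t^{t'}(\gamma_i-\gamma_i(t))\,d\gamma_j-(\gamma_j-\gamma_j(t))\,d\gamma_i .
\]
As in \cite{NLS}, we take $\gamma_i=\sin\theta_i$.

\subsection{Community Detection}
Let $D_{ij}$ be the Euclidean distance between columns $i$ and $j$ of $L$. The iteration of \cite{NLS} starts with one cell containing all nodes. At each step it finds a pair $(i,j)$ in a common cell with maximal $D_{ij}$, makes $i$ the medoid of that cell, and adds $j$ as a new medoid. It then assigns every node to its nearest medoid. Call the partition with $k$ medoids $\hat G^{(k)}$.

\begin{theorem}\label{thm:rec}
(Exact Recovery)\\
Consider an $\eta$-assortative KSBM satisfying \eqref{eq:standing} and $\eta\log m=O(1)$. Suppose $\mu=\Omega\nu$, where $\nu$ is fixed with nonzero entries, $\Omega>0$, $\sigma=O(\Omega)$ and $\eta/\Omega\to\eta'<\infty$. Let $t_*$ be deterministic with $2C_*\log m\le t_*=O(1/\eta)$.

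For every $T>0$ outside a discrete set depending only on $\nu,\eta'$ and $B$, the lead matrix on $[t_*,t_*+T/\Omega]$ gives
\[
\hat G^{(n)}=\{G_1,\dots,G_n\}
\]
with high probability. Moreover, with high probability $n$ is the first $k$ for which all cells of $\hat G^{(k)}$ have $D$-diameter at most $\sqrt{N\epsilon_m}$.
\end{theorem}
\begin{proof} Appendix~\ref{app:rec}. \end{proof}

For the assortative KSBM of \cite{NLS} in its original units, the theorem applies with $\Omega=n/\kappa$. It covers any fixed $\sigma$ and any fixed nonzero mean frequencies, equal or not, provided $\kappa\gg\sqrt{\log m}$ and $\kappa/m$ has a finite limit.

\section{Discussion}\label{sec:disc}

We have derived the clusterization and mean-field regimes from the oscillator equations. The threshold of Theorem~\ref{thm:thr} matters for experiments that randomize phases to expose connectivity: at a fixed coupling ratio, large communities with equal frequencies align before they become coherent. This concerns phase differences of order one, and it does not rule out recovery from much smaller differences.

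Several questions remain. Theorem~\ref{thm:main} treats undirected graphs whose communities have equal sizes and equal internal coupling. Outside case (a), it does not cover distinct mean frequencies when $\eta\log m\to\infty$. We have not optimized $\eta_0$ or $C_*$, and the results give no numerical guarantee at the size $m=33$ simulated in \cite{NLS}. Finally, we have not analyzed their stopping rule based on the block-clustering metric.

\appendix
\section{Proofs and Technical Results}\label{app}

Throughout, $m$ is large and $C$ denotes constants that may change from line to line. We write $|v|$ for the Euclidean norm and $\|v\|=|v|/\sqrt m$. Products of vectors are taken entrywise.

\subsection{Kuramoto Stochastic Block Model}\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Consider a symmetric $N\times N$ matrix with independent centered entries bounded by $b$, whose variances sum to at most $v$ in each row. Its norm is at most $C(\sqrt v+b\sqrt{\log N})$ with high probability \cite[Corollary 3.12 and Remark 3.13]{BvH}. For $E$ we have $b=1/d$ and $v\le C/d$. Bernstein's inequality and a union bound give the estimate on $\Delta$. The bounds on $a$ follow from Gaussian tails and the law of large numbers. In the $\eta$-assortative case, if $K_{rs}>0$ then $m^2P_{rs}\ge mdK_{rs}\to\infty$, so the edge counts concentrate.

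In the assortative KSBM of \cite{NLS}, $E$ vanishes on the diagonal blocks. With high probability each node has at most $\log m$ external neighbours, so the absolute row sums of $E$ are $O(\log m/m)$. This bounds $\|E\|_{\rm op}$ and $\Delta$. The number of edges between two communities is a sum of two $\mathrm{Binomial}(m,1/(n-1))$ variables, minus a number of duplicates with bounded mean. It therefore concentrates.
\end{proof}

Put $x_j=e^{\ii\theta_j}$, $h=Wx$ and $H=Kz$. Then $h_j=H_{\phi(j)}+(Ex)_j$, and \eqref{eq:ksbm} reads
\begin{equation}\label{eq:x}
\dot\theta_j=\omega_j+\Im(h_j\bar x_j),\qquad \dot x_j=\ii\omega_jx_j+\tfrac12(h_j-\bar h_jx_j^2).
\end{equation}
Fix $r$ and $t_0$. Let $\Phi_t$ be the flow, from time $t_0$, of
\begin{equation}\label{eq:ric}
\dot u=\ii\mu_ru+\tfrac12\big(H_r(t)-\overline{H_r(t)}u^2\big),
\end{equation}
driven by the actual field $H_r(t)$. It is an automorphism of the unit disc \cite{MMS}, of the form
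\[
\Phi_t(u)=\frac{e^{\ii\varphi}u+\alpha}{1+\bar\alpha e^{\ii\varphi}u},\qquad\alpha=\Phi_t(0).
\]
The mean of $\Phi_t^k$ over the circle is $\alpha^k$. On the circle, the Lipschitz constants of $\Phi_t^{\pm1}$ are bounded both by $\exp\int_{t_0}^t|H_r|$ and by $2/(1-|\alpha|)$. Suppose they are at most $L$ on $[t_0,t]$. For $j\in G_r$, the point $\Phi_t^{-1}(x_j(t))$ then moves at speed at most $L(|a_j|+|(Ex)_j|)$. Hence, restricted to $G_r$,
\begin{equation}\label{eq:mob}
\|x(t)-\Phi_t(x(t_0))\|\le CL^2(\sigma+\delta)(t-t_0).
\end{equation}

\subsection{Cauchy KSBM}\label{app:oa}

\begin{proof}[Proof of Theorem~\ref{thm:oa}]
The disorder may far exceed $|z(0)|\asymp m^{-1/2}$. We therefore compare $\theta$ with a system that retains the disorder but has no mean field.

\emph{Step 1: the reference system.} Let $\rho=C_1\delta\sqrt{\log m}$ with $C_1$ a large constant, so that $\rho\log m\to0$. Let $\chi$ be the projection of the complex plane onto the disc of radius $\rho$. Define $y_j=e^{\ii\vartheta_j}$ by
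\[
\dot\vartheta_j=\omega_j+f_j,\qquad f_j=\Im\big(\bar y_j\,\chi((Ey)_j)\big),\qquad\vartheta(0)=\theta(0).
\]
The vector field is $(\rho+\delta)$-Lipschitz, so $\theta(0)\mapsto\vartheta(t)$ is $2$-Lipschitz for $t\le2t_m$. This map commutes with a common rotation of all phases, which preserves the initial law. Hence $\Eb y_j(t)^k=0$ for $k\ge1$.

A uniform variable is a Lipschitz image of a Gaussian. By Gaussian concentration, an $L$-Lipschitz function $F$ of $\theta(0)$ therefore satisfies $\Pb(|F-\Eb F|>u)\le4e^{-u^2/(CL^2)}$. The function $(Ey(t))_j$ is $2\delta$-Lipschitz. For fixed $k$, the functions $\avg{y(t)^k}_r$ and $\avg{ay(t)^2}_r$ are $O(m^{-1/2})$-Lipschitz. We take a union bound over a time grid of mesh $1/m$ and use $|\dot\vartheta_j|\le C$ between grid points. With high probability, on all of $[0,2t_m]$,
\begin{equation}\label{eq:ref}
\max_j|(Ey)_j|\le\rho,\qquad|\avg{y^k}_r|+|\avg{ay^2}_r|\le m^{-1/3}.
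\end{equation}
In particular, the truncation $\chi$ is inactive.

Let $q_r=\frac{d}{dt}\avg y_r-\ii\mu_r\avg y_r=\ii\avg{(a+f)y}_r$. It has mean zero by rotation invariance. Its Lipschitz constant is at most $C(\max_j|a_j|+\rho)m^{-1/2}$. Thus $\Eb|q(t)|=o(m^{-1/2})$ uniformly in $t\le2t_m$. By Markov's inequality, with high probability,
\begin{equation}\label{eq:q}
\int_0^{2t_m}e^{-\lambda t}|q(t)|\,dt=o(m^{-1/2}).
\end{equation}

\emph{Step 2: linear growth.} Fix $R\ge1$ and work on the event where \eqref{eq:ref}, \eqref{eq:q} and $|z(0)|\le Rm^{-1/2}$ hold. Its probability is at least $1-n/R^2-o(1)$. Constants may depend on $R$. Put
\[
b(t)=m^{-1/2}e^{\lambda t},\qquad u=\theta-\vartheta,\qquad\varrho=\sigma^2+\rho+m^{-1/3}=o(1/\log m).
\]
For $j\in G_r$ we have $\dot u_j=\Im(H_r\bar y_j)+g_j$, where
\[
g_j=\Im\big[(H_r+(Ey)_j)(\bar x_j-\bar y_j)+\bar x_j(E(x-y))_j\big].
\]
Therefore $\|g\|\le C(|z|+\rho)\|u\|$ and $\|\dot u\|\le C|z|+2\rho\|u\|$. Consider an initial subinterval of $[0,t_m]$ on which $|z|\le2C_0Rb$. On it, Gronwall's inequality gives $\|u\|\le Cb$.

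Define $\tilde z_r=\avg y_r+\ii\avg{yu}_r$ and $\Xi_r=\avg{ayu}_r$. Since $x=ye^{\ii u}$, we have $|z-\tilde z|\le Cb^2$. Differentiating gives
\begin{align*}
\dot{\tilde z}_r&=\ii\mu_r\tilde z_r+q_r+\tfrac12\big(H_r-\bar H_r\avg{y^2}_r\big)-\Xi_r-\avg{fyu}_r+\ii\avg{yg}_r,\\
\dot\Xi_r&=\ii\mu_r\Xi_r+\ii\avg{a(a+f)yu}_r+\tfrac1{2\ii}\big(H_r\avg a_r-\bar H_r\avg{ay^2}_r\big)+\avg{ayg}_r.
\end{align*}
By Lemma~\ref{lem:reg} and \eqref{eq:ref}, $|\dot\Xi_r-\ii\mu_r\Xi_r|\le C(\varrho b+b^2)$. As $\Xi(0)=0$, it follows that $|\Xi|\le C(\varrho b+b^2)$. Consequently,
\[
\dot{\tilde z}=M\tilde z+q+O(\varrho b+b^2),\qquad\tilde z(0)=z(0).
\]
Duhamel's formula, \eqref{eq:q} and $\varrho t_m\to0$ yield
\begin{equation}\label{eq:lin}
|z(t)-e^{tM}z(0)|\le o(1)\,b(t)+Cb(t)^2.
\end{equation}
There is thus a constant $\gamma_R\in(0,1)$ such that the assumed bound on $|z|$ is strictly improved while $b\le\gamma_R$. By continuity, all these estimates hold whenever $b(t)\le\gamma_R$. Since $\dot Z=MZ+O(|Z|^3)$, the same argument proves \eqref{eq:lin} for $Z$.

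\emph{Step 3: closing the moment equations.} Step 2 and $|z_r|\le1$ bound $\int_0^{t_m+S}|H|$ by a constant depending on $R$ and $S$. Fix $\gamma\le\gamma_R$ and define $t_0$ by $b(t_0)=\gamma$. For $t\le t_0$ we have $\avg{x^k}_r=O(\gamma)+o(1)$.

By \eqref{eq:ref}, the empirical law of $y(t_0)$ on $G_r$ tends to the uniform law. That of $x(t_0)$ is therefore within $C\gamma+o(1)$ of uniform in Wasserstein distance. We apply \eqref{eq:mob} on the bounded interval $[t_0,t_m+S]$, with $L$ independent of $\gamma$. This gives $\avg{x^k}_r=\Phi_t(0)^k+O(\gamma)+o(1)$ on that interval. Since $\gamma$ and $R$ are arbitrary,
\begin{equation}\label{eq:close}
\sup_{t\le t_m+S}|\avg{x^k}_r-z_r^k|\to0\quad\text{in probability}.
\end{equation}
Averaging \eqref{eq:x} and using $k=2$, we see that $z$ solves \eqref{eq:oa} up to an error that is uniformly $o(1)$ on $[0,t_m+S]$.

\emph{Step 4: the limit.} Pass to a subsequence on which $K,\mu,\lambda,\Gamma$ converge. The paths $z$ and $Z$ are bounded and uniformly Lipschitz, so $(\sqrt m\,z(0),z(t_m+\cdot),Z(t_m+\cdot))$ is tight. In any limit $(\xi,Y,Y')$, both paths solve \eqref{eq:oa} by Step 3. By Step 2, both satisfy \eqref{eq:Y} and are $O(e^{\lambda s})$. The nonlinearity is cubic, so Duhamel's formula and Gronwall's inequality give
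\[
e^{-\lambda s}|Y(s)-Y'(s)|\le Ce^{-\lambda s_0}|Y(s_0)-Y'(s_0)|\exp\Big(C\int_{-\infty}^se^{2\lambda s'}ds'\Big).
\]
The right side is $O(e^{\lambda s_0})$ as $s_0\to-\infty$. This proves $Y=Y'$, and also uniqueness in \eqref{eq:Y}. Before time $t_m-S'$, both $z$ and $Z$ are $O(e^{-\lambda S'})$ by Step 2. Hence $z-Z\to0$ uniformly on $[0,t_m+S]$, and \eqref{eq:close} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
The Hermitian part of $M$ is $(I+\eta B)/2$. Thus the singular values of $e^{t(M-I/2)}$ lie in $[e^{-n\eta t},e^{n\eta t}]$. Theorem~\ref{thm:oa} applies with $\lambda=1/2$, and $\Gamma^{\pm1}$ are bounded. Note that $\zeta=\Gamma\sqrt m\,z(0)$. Along convergent subsequences, \eqref{eq:oa} becomes
\[
\dot Y_r=\ii\mu_rY_r+\tfrac12Y_r(1-|Y_r|^2),
\]
whose solution with \eqref{eq:Y} is the profile in \eqref{eq:profile}. With \eqref{eq:lin}, this gives $\tau_r-\log m+\log|\zeta_r|^2\to0$ in probability.

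If $\eta\log m\to0$, then $\Gamma$ is a diagonal unitary matrix up to $o(1)$, so the $|\zeta_r|^2$ tend to independent standard exponentials. If the $\mu_r$ are equal, $\Gamma$ equals $e^{\eta(\log m)B/2}$ times a scalar of modulus one, which does not affect the law of $\zeta$.
\end{proof}

\subsection{Persistence of Clusters}\label{app:trap}
From here on the model is $\eta$-assortative and satisfies \eqref{eq:standing}. Put
\[
k_0=\lceil2/c\rceil+2,\qquad k_*=(n+1)(k_0+2),\qquad T_k=40^k\log m.
\]
We first fix a small constant $\varepsilon>0$, depending on $n$ and $c$, with $3\varepsilon\,40^{k_*+1}\le c/4$. We then take $\eta_0$ small in terms of $\varepsilon$. Constants $C$ depend on neither choice. The row sums of $W$ are at most $2$, so its rows have Euclidean norm at most $\sqrt{2/d}$.

Let $w\to0$ be any sequence with $w\ge1/\log m$. For $U\subseteq[N]$ define
\[
\partial U=\Big\{i:\sum_{j\in U}W_{ij}>w\Big\}.
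\]
Call $U$ \emph{closed} if $\partial U\subseteq U$. The next lemma is a standard use of spectral expansion; compare \cite{Abdalla}.

\begin{lemma}\label{lem:exp}
If $|U|\le wm/2$, then $|\partial U|\le\frac12m^{-c/2}|U|$. If $|U|\le wm/4$, the smallest closed set containing $U$ has size at most $2|U|$.
\end{lemma}
\begin{proof}
On $\partial U$ we have $E\mathbf 1_U>w/2$. Hence $|\partial U|\le4\delta^2w^{-2}|U|$, which proves the first claim. For the second, iterate $U'\mapsto U\cup\partial U'$ starting from $U$. The sets increase, and by the first claim their sizes never exceed $2|U|$.
\end{proof}

Write $\osc v=\max_iv_i-\min_iv_i$.

\begin{lemma}\label{lem:contr}
There is $c_0=c_0(c)>0$ with the following property. Let $U$ be closed and $V=G_r\setminus U$. Suppose that
\[
\dot v_i=\sum_{j\in V}W_{ij}b_{ij}(t)(v_j-v_i)+f_i(t)\qquad(i\in V),
\]
with $b_{ij}(t)\in[1/2,1]$. Then
\[
\osc v(t)\le2e^{-c_0(t-t_0)}\osc v(t_0)+2\int_{t_0}^te^{-c_0(t-s)}\osc f(s)\,ds.
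\]
\end{lemma}
\begin{proof}
Let $W_r$ and $W_V$ be the principal submatrices on $G_r$ and $V$, and put $p=\lceil3/c\rceil$. All eigenvalues of $W_r$ other than its Perron eigenvalue have modulus at most $\delta$. So each row of $W_r^p$ is within $\sqrt m\,\delta^p=o(1)$, in $\ell^1$, of a multiple of the Perron vector. The row sums are $1+o(1)$, so any two rows are $o(1)$ apart in $\ell^1$. Each row of $W_V^p$ is dominated by the corresponding row of $W_r^p$, and has sum at least $(1-\Delta-w)^p=1-o(1)$. Therefore
\[
\sum_l\min\big((W_V^p)_{il},(W_V^p)_{jl}\big)\ge\tfrac12\qquad(i,j\in V).
\]
The matrix $Q(t)$ of the homogeneous equation has zero row sums and satisfies $Q+2I\ge W_V/2$ entrywise. Its propagator over unit time is thus stochastic and dominates $e^{-2}W_V^p/(2^pp!)$. Any two of its rows overlap by at least $c_0=e^{-2}/(2^{p+1}p!)$, so it contracts $\osc$ by the factor $1-c_0$. Duhamel's formula gives the claim.
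\end{proof}

\begin{lemma}\label{lem:trap}
Let $U$ be closed, $J\subseteq[n]$ and $V=\bigcup_{r\in J}G_r\setminus U$. Choose continuous real lifts of the phases, and put
\[
D(t)=\max_{r\in J}\osc\,(\theta_i(t))_{i\in G_r\setminus U},\qquad w'=\max_{i\in V}\sum_{j\notin V}W_{ij}.
\]
If $D(t_0)\le1/4$, then for all $t\ge t_0$,
\[
D(t)\le2e^{-c_0(t-t_0)/2}D(t_0)+C(\epsilon_m+w').
\]
Here $w'\le n\eta+o(1)$ always, and $w'\le w$ if $J=[n]$.
\end{lemma}
\begin{proof}
The bounds on $w'$ follow because $U$ is closed. While $D\le1$, Lemma~\ref{lem:contr} applies on each $G_r\setminus U$ with $b_{ij}=\sin(\theta_j-\theta_i)/(\theta_j-\theta_i)$. Let $\psi_s$ be one phase from each nonempty $G_s\cap V$. The remaining terms of \eqref{eq:ksbm} are
\[
f_i=\mu_r+\sum_{s\ne r}K_{rs}\sin(\psi_s-\psi_r)+O(\eta D+\epsilon_m+w'),
\]
where the sum runs over these $s$. The explicit part does not depend on $i$, so $\osc f\le C(\eta D+\epsilon_m+w')$. For small $\eta_0$, Gronwall's inequality gives the stated bound. This bound is less than $1$, so it persists for all time.
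\end{proof}

\subsection{Escape from Unstable Configurations}
We must exclude two obstructions: an oscillator may stay opposite to its community, or a community may stay incoherent. In both cases we show that two trajectories that differ in an unstable direction cannot both stay, unless they start extremely close together. This two-point argument is adapted from Jin \emph{et al.} \cite{Jin}. They inject noise, whereas we obtain the required randomness from Liouville's formula.

The vector field of \eqref{eq:ksbm} is $4$-Lipschitz. Its divergence $-\sum_{i\ne j}W_{ij}\cos(\theta_j-\theta_i)$ is $4\sqrt N$-Lipschitz. Integrating the divergence along backward trajectories shows that the density $p_t$ of $\theta(t)$ on the torus is positive and satisfies
\begin{equation}\label{eq:dens}
\log p_t\ \text{ is }\ \sqrt Ne^{4t}\text{-Lipschitz}.
\end{equation}

\begin{lemma}\label{lem:micro}
With high probability there are no $i\in[N]$ and $0\le k\le k_*$ such that $|h_i+x_i|\le\varepsilon$ throughout $[T_k,30T_k]$.
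\end{lemma}
\begin{proof}
Fix $i$ and $t_0=T_k$. Let $\theta,\theta'$ be two trajectories with this property that differ at time $t_0$ only in coordinate $i$. Write $v=\theta-\theta'$, with $v_i(t_0)=v_0\in(0,\pi]$, and let $s=t-t_0$. Since $W$ is symmetric and $K$ is positive semidefinite,
\[
\frac12\frac{d}{dt}|v|^2\le\frac12\sum_{j,l}W_{jl}(v_j-v_l)^2\le\Big(\max_j\sum_lW_{jl}+\delta\Big)|v|^2\le(1+\varepsilon)|v|^2.
\]
Hence $|h_i-h_i'|\le\sqrt{2/d}\,e^{(1+\varepsilon)s}v_0$. By the choice of $\varepsilon$, for $s\le29t_0$ this gives
\begin{equation}\label{eq:hh}
|h_i-h_i'|\le2m^{-c/4}e^{(1-2\varepsilon)s}v_0.
\end{equation}
Also $|x_i-x_i'|\le2\varepsilon+|h_i-h_i'|$, so $v_0<3\varepsilon$. While $0\le v_i\le3\varepsilon$,
\[
\dot v_i=\Im\big(h_i\bar x_i(1-e^{\ii v_i})\big)+\Im\big((h_i-h_i')\bar x_i'\big)\ge(1-2\varepsilon)v_i-|h_i-h_i'|.
\]
With \eqref{eq:hh}, this gives $v_i\ge\frac12e^{(1-2\varepsilon)s}v_0$, and so $|h_i-h_i'|\le4m^{-c/4}v_i$. Thus $|x_i-x_i'|\le2\varepsilon+o(1)$, and $v_i$ cannot reach $3\varepsilon$. Taking $s=29t_0$ yields $v_0\le e^{-14t_0}$.

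Given the other phases at time $t_0$, the bad values of $\theta_i(t_0)$ therefore form a set of diameter at most $e^{-14t_0}$. By \eqref{eq:dens}, the conditional density of $\theta_i(t_0)$ is at most $C\sqrt Ne^{4t_0}$. Since $t_0\ge\log m$, the probability is $O(m^{-2})$. A union bound concludes the proof.
\end{proof}

\begin{lemma}\label{lem:macro}
With high probability there are no $0\le k\le k_*$ and nonempty $J\subseteq[n]$ such that, throughout $[T_k,30T_k]$,
\begin{itemize}
\item $|\avg{x^2}_r|\le5\varepsilon$ and $\max_{j\in G_r}|h_j|\le5\varepsilon$ for every $r\in J$; and
\item the phases of $G_r$ lie in an arc of length $\varepsilon$ for every $r\notin J$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $J$ and $t_0=T_k$. Let $\mathcal E$ be the set of states at time $t_0$ that lead to this event. Choose $r_0\in J$, and let $R_\tau$ be the flow $\partial_\tau\theta_j=-\sin\theta_j$ on $G_{r_0}$, with the other phases fixed. Suppose that $\theta(t_0)$ and $\theta'(t_0)=R_\tau\theta(t_0)$ both lie in $\mathcal E$, where $0<\tau\le1/20$. Put
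\[
v=\theta-\theta',\qquad X=\Big(\sum_{r\in J}|z_r-z_r'|^2\Big)^{1/2}\le\|v\|.
\]
Along $R_\tau$ we have $\partial_\tau z_{r_0}=\frac12(1-\avg{x^2}_{r_0})$ and $|\avg{x^2}_{r_0}|\le5\varepsilon+2\tau$. So initially $X\ge\tau/3$ and $\|v\|\le\tau$.

On $G_r$, the vector $h-h'$ equals the constant $z_r-z_r'$ plus a vector of norm at most $C(\eta+\delta)\|v\|$. By \eqref{eq:x},
\[
\dot z_r=\ii\mu_rz_r+\ii\avg{ax}_r+\tfrac12\avg h_r-\tfrac12\avg{\bar hx^2}_r.
\]
For $r\in J$, the last average differs between the two trajectories by
\[
\avg{(\bar h-\bar h')x^2}_r+\avg{\bar h'(x^2-x'^2)}_r=O(\varepsilon\|v\|).
\]
It follows that $\dot X\ge X/2-C\varepsilon\|v\|$.

Next we bound the growth of $\|v\|$. On the communities in $J$ we use $|\dot v_j|\le5\varepsilon|v_j|+|h_j-h_j'|$. On the others, the internal edges contribute a nonpositive amount to $\frac d{dt}\|v\|^2$, because sine is increasing on $[-\varepsilon,\varepsilon]$. Their external edges contribute at most $C(\eta+\Delta)\|v\|^2$. Hence
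\[
\frac{d}{dt}\|v\|\le X+C\varepsilon\|v\|.
\]
For small $\varepsilon$, these two inequalities preserve the cone $X\ge\|v\|/4$, and inside it $\dot X\ge X/3$. Since $X\le2\sqrt n$, we obtain $\tau\le6\sqrt n\,e^{-29t_0/3}<\tau_1:=e^{-9t_0}$.

Consequently the sets $R_{l\tau_1}\mathcal E$, for integers $0\le l\le e^{3t_0}$, are disjoint. For $\tau\le e^{-6t_0}$, the map $R_\tau$ moves points by at most $\sqrt m\,\tau$ and has Jacobian at least $e^{-m\tau}$. By \eqref{eq:dens}, each of these sets has probability at least $e^{-2}\Pb(\mathcal E)$. So $\Pb(\mathcal E)\le e^{2-3t_0}$, and a union bound concludes the proof.
\end{proof}

\subsection{Mean-Field KSBM}\label{app:main}
We first show that a coherent community captures all of its oscillators.

\begin{proposition}\label{prop:cap}
On the event of Lemma~\ref{lem:micro}, the following holds. Suppose that $1-|z_r(t_1)|\le w^4$ for all $r\in J$, at a possibly random time $t_1\le T_k$, where $k+k_0\le k_*$. Then for all $t\ge T_{k+k_0}$, each $G_r$ with $r\in J$ lies in an arc of length $\varepsilon$.

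If $J=[n]$, there are also continuous lifts of the phases whose averages $\bar\theta_r=\avg\theta_r$ satisfy
\begin{equation}\label{eq:lift}
\sup_{t\ge t_1}\max_r\avg{|\theta-\bar\theta_r|}_r=o(1).
\end{equation}
\end{proposition}
\begin{proof}
At time $t_1$, lift the phases of $G_r$ to within $\pi$ of $\arg z_r$. Since $1-\cos w\ge w^2/3$, at most $3w^2m$ of them are further than $w$ from $\arg z_r$, for each $r\in J$. Let $U_1$ be the smallest closed set containing these exceptional nodes. Let $U_{l+1}\subseteq U_l$ be the smallest closed set containing $\partial U_l$. By Lemma~\ref{lem:exp},
\[
|U_1|\le6nw^2m,\qquad|U_{l+1}|\le m^{-c/2}|U_l|,\qquad U_{k_0}=\emptyset.
\]
For $r\in J$, let $\psi_r$ be the phase of a fixed node of $G_r\setminus U_1$. Put $y_i=\theta_i-\psi_r$ for $i\in G_r$. We prove by induction on $l\le k_0$ that
\begin{equation}\label{eq:ind}
\operatorname{dist}(y_i(t),2\pi\Z)\le C\eta+o(1)\qquad(i\in G_r\setminus U_l,\ t\ge T_{k+l-1}).
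\end{equation}
For $l=1$, Lemma~\ref{lem:trap} gives this already from time $t_1$.

Assume \eqref{eq:ind}, write $T=T_{k+l-1}$, and let $i\in G_r\setminus\partial U_l$. For $t\ge T$ we have $h_i=e^{\ii\psi_r}+O(\eta)+o(1)$. Applied to the fixed node, this gives $\dot\psi_r=\mu_r+O(\eta)+o(1)$. For small $\eta_0$ we obtain
\begin{equation}\label{eq:adler}
|h_i-e^{\ii\psi_r}|\le\varepsilon/10,\qquad|\dot y_i+\sin y_i|\le\varepsilon/10.
\end{equation}
By Lemma~\ref{lem:micro}, at some time in $[T,30T]$ the distance from $y_i$ to $\pi+2\pi\Z$ exceeds $0.9\varepsilon$. Whenever $\operatorname{dist}(y_i,\pi\Z)\ge\varepsilon/2$, \eqref{eq:adler} moves $y_i$ towards $2\pi\Z$ at speed at least $\varepsilon/4$. Hence $\operatorname{dist}(y_i,2\pi\Z)\le\varepsilon/2$ for all $t\ge31T$.

We now apply Lemma~\ref{lem:trap} to $U_{l+1}$ from time $31T$, with new lifts. This gives \eqref{eq:ind} for $l+1$, with the same constant. At $l=k_0$ every node is covered, which proves the first claim.

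Let $J=[n]$ and keep the original lifts. For all $t\ge t_1$ we have three bounds.
\begin{itemize}
\item Outside $U_1$, Lemma~\ref{lem:trap} gives $|y_i|=o(1)$.
\item On $U_1\setminus\partial U_1$, \eqref{eq:adler} holds from time $t_1$. The intervals of radius $\varepsilon/2$ around $2\pi\Z$ cannot be crossed, so $|y_i|\le3\pi$.
\item On $\partial U_1$, $y_i$ has bounded speed until it is trapped in one of these intervals, so $|y_i|=O(\log m)$.
\end{itemize}
Since $|U_1|=o(m)$ and $|\partial U_1|\le m^{1-c/2}$, averaging gives \eqref{eq:lift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that with high probability the system is $\varepsilon$-clustered from time $T_{k_*}$ on. It suffices to prove this along a further subsequence of any given subsequence.

\emph{Case (b).} By Corollary~\ref{cor:time}, if $s_m\to\infty$ slowly enough, then $\min_r|z_r(t_1)|\to1$ in probability at $t_1=\log m+s_m\le T_1$. Take $w\to0$ slowly enough and apply Proposition~\ref{prop:cap} with $J=[n]$.

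\emph{Case (c).} By case (b) we may assume $\eta\log m\to\infty$, and in a rotating frame $\mu=0$. Let $\ell$ be the Perron eigenvalue of $B$ and $v>0$ its unit eigenvector. Theorem~\ref{thm:oa} applies with $\lambda=(1+\eta\ell)/2$, and $\Gamma\to vv^{\mathsf T}$. Thus $\Gamma\xi=(v^{\mathsf T}\xi)v$, with $v^{\mathsf T}\xi\ne0$ almost surely.

Equation~\eqref{eq:oa} is invariant under rotation and conjugation. By uniqueness, $Y=e^{\ii\arg(v^{\mathsf T}\xi)}\tilde Y$ with $\tilde Y$ real, and
\[
\dot{\tilde Y}_r=\tfrac12(K\tilde Y)_r(1-\tilde Y_r^2).
\]
By \eqref{eq:Y}, all $\tilde Y_r(s)$ are positive for very negative $s$. They therefore increase to $1$. We conclude as in case (b), with $t_1=t_m+s_m$.

\emph{Case (a).} Choose $w\to0$ so slowly that $w^{-15}(\sigma+\delta)\sqrt{m/d}\,\log m\to0$. With high probability, the empirical law of the initial phases in each community is within $w^{10}$ of uniform in Wasserstein distance. By Hoeffding's inequality we may also assume that $\sum_{l\in G_r}W_{jl}x_l(0)=o(1)$, uniformly in $j$ and $r$.

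Fix $r$, let $\Phi_t$ be the flow of \eqref{eq:ric} from time $0$, and put $\alpha=\Phi_t(0)$. Until $|\alpha|$ reaches $1-w^5$, and for $t\le T_{k_*+1}$, \eqref{eq:mob} gives on $G_r$
\begin{equation}\label{eq:long}
\|x(t)-\Phi_t(x(0))\|\le w^5\sqrt{d/m},\qquad|z_r-\alpha|+|\avg{x^2}_r-\alpha^2|\le Cw^5.
\end{equation}
Call $r$ \emph{dormant} at time $t$ if $|z_r|\le\varepsilon$ on $[0,t]$. In that case $|\alpha|\le\varepsilon+o(1)$ by continuity, so $|\Phi_t(u)-e^{\ii\varphi}u|\le3\varepsilon$ on the circle. Combining this with \eqref{eq:long} and the row bound $\sqrt{2/d}$, we get
\[
\max_{j\in G_r}|h_j|\le3\varepsilon+C\eta+o(1)\le5\varepsilon,\qquad|\avg{x^2}_r|\le5\varepsilon.
\]
On the other hand, as long as \eqref{eq:long} holds,
\[
\frac d{dt}|\alpha|^2=(1-|\alpha|^2)\Re(H_r\bar\alpha)\ge(1-|\alpha|^2)\,|\alpha|\,\big(|\alpha|-C\eta-Cw^5\big).
\]
Once $r$ ceases to be dormant, $|\alpha|$ therefore reaches $1-w^5$ within time $O(\log(1/w))=o(\log m)$. At that moment $1-|z_r|\le w^4$. By Proposition~\ref{prop:cap} with $J=\{r\}$, a community that is not dormant at $T_k$ lies in an arc of length $\varepsilon$ from $T_{k+k_0+1}$ on.

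Suppose the dormant set were the same nonempty set at $T_k$ and at $T_{k+k_0+2}$. Then the event excluded by Lemma~\ref{lem:macro} would occur on $[T_{k+k_0+1},30T_{k+k_0+1}]$. So no community is dormant at $T_{n(k_0+2)}$, and the system is $\varepsilon$-clustered from $T_{k_*}$ on.

\emph{Conclusion.} Apply Lemma~\ref{lem:trap} from time $T_{k_*}$ with $U=\emptyset$ and $J=[n]$, so that $w'=0$. Since $\epsilon_m\ge m^{-1/2}$, we get $D(t)\le C\epsilon_m$ for all $t\ge C_*\log m$. We also take $C_*\ge2/c_0$.

By symmetry of $W$, the internal edges cancel in the community average:
\begin{equation}\label{eq:mean}
\dot\theta_{G_r}=\omega_{G_r}+\frac1m\sum_{s\ne r}\sum_{i\in G_r,\,j\in G_s}W_{ij}\sin(\theta_j-\theta_i).
\end{equation}
Replacing each sine by $\sin(\theta_{G_s}-\theta_{G_r})$ costs at most $C\eta D$. Alternatively, expand in $u_i=\theta_i-\theta_{G_{\phi(i)}}$. Since $\avg u_r=0$, the first order terms are bounded by expressions of the form
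\[
\Big|\frac1m\sum_{i\in G_r}u_i\Big(\sum_{j\in G_s}W_{ij}-K_{rs}\Big)\Big|\le\Delta D,
\]
and the remainder is at most $C\eta D^2$. As $\Delta\le C\epsilon_m$, the two bounds give \eqref{eq:mf}.
\end{proof}

\subsection{Coupling Threshold}\label{app:thr}

\begin{proof}[Proof of Theorem~\ref{thm:thr}]
Take $t_1$ as in cases (b) and (c) above. By \eqref{eq:lift}, $z_r=e^{\ii\bar\theta_r}+o(1)$ uniformly for $t\ge t_1$. The identity \eqref{eq:mean} holds for $\bar\theta_r$ at all such times. Hence
\begin{equation}\label{eq:slow}
\dot{\bar\theta}_r=\omega_{G_r}+\sum_s\hat K_{rs}\sin(\bar\theta_s-\bar\theta_r)+f_r,
\end{equation}
where $f_r=o(\eta+\Delta)$ uniformly for $t\ge t_1$, by \eqref{eq:lift}. For $t\ge C_*\log m$, every phase of $G_r$ is within $o(1)$ of $\bar\theta_r$ modulo $2\pi$, so $f_r=o(\eta)$.

(i) We may let $t_1-\log m$ diverge so slowly that it is at most $s_m$ and, by \eqref{eq:profile}, $\bar\theta_r(t_1)=\Psi_r(t_1)+o(1)$ modulo $2\pi$. Since $(\eta+\Delta)\log m=O(1)$, we have $\int_{t_1}^{S/\eta}|f|=o(1)$. The vector field of $\Psi$ is $O(\eta)$-Lipschitz, so Gronwall's inequality proves the first claim.

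The flow maps from time $\log m$ to time $t_*$ are uniformly bi-Lipschitz on the torus. Along a further subsequence they converge uniformly to a bi-Lipschitz map. By Corollary~\ref{cor:time}, the limit laws of $(\arg\zeta_r)_r$ have densities, and such a map preserves this property.

(ii) The Perron vector is constant. By uniqueness, all coordinates of $Y$ in case (c) are equal. Together with \eqref{eq:lin}, this proves the claim on $[0,t_1]$, provided $t_1-t_m$ diverges slowly enough. Choose the lifts so that the $\bar\theta_r(t_1)$ differ by $o(1)$. Since $\eta\log m\to\infty$, we have $\Delta+m^{-1/3}=o(\eta)$, and \eqref{eq:slow} becomes
\[
\dot{\bar\theta}_r=\mu_1+\eta\sum_sB_{rs}\sin(\bar\theta_s-\bar\theta_r)+o(\eta)\qquad(t\ge t_1).
\]
Let $Q=\sum_r(\bar\theta_r-n^{-1}\sum_s\bar\theta_s)^2$. As $B$ is irreducible, there is $c_B>0$ such that $\dot Q\le-c_B\eta Q+o(\eta)\sqrt Q$ while $Q\le1/4$. Hence $Q=o(1)$ for all $t\ge t_1$.
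\end{proof}

\subsection{Lead Matrices and Exact Recovery}\label{app:rec}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
\emph{Step 1: the paths have bounded variation.} The velocities $v_i=\dot\theta_i$ satisfy
\[
\dot v_i=\sum_jW_{ij}\cos(\theta_j-\theta_i)(v_j-v_i).
\]
Let $F$ be their largest oscillation within a community. By \eqref{eq:mean}, their community averages are $O(\Omega)$. From time $t_0=C_*\log m$, Lemma~\ref{lem:contr} applies with $U=\emptyset$ and $|f_i|\le C(\eta+\Delta)(F+\Omega)$. Hence $F(t)\le Ce^{-c_0(t-t_0)/2}+C\Omega$. Since $1/m=O(\eta)=O(\Omega)$, we get $\max_i|\dot\theta_i|\le C\Omega$ for $t\ge2C_*\log m$. So each $\gamma_i=\sin\theta_i$ has total variation $O(1)$ on the observation window.

The entry $L_{ij}$ is bilinear and antisymmetric in $(\gamma_i,\gamma_j)$. Integration by parts bounds it by $3\sup|\gamma_i|$ times the total variation of $\gamma_j$. Among paths with bounded variation, it is therefore Lipschitz in the uniform norm. By Theorem~\ref{thm:main},
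\begin{equation}\label{eq:within}
D_{ij}\le C\sqrt N\,\epsilon_m\qquad\text{if }\phi(i)=\phi(j).
\end{equation}

\emph{Step 2: distinct communities are separated.} Let $\mathcal L(\psi^0,T)$ be the lead matrix of $\sin\psi$ on $[0,T]$, where
\[
\dot\psi_r=\nu_r+\eta'\sum_sB_{rs}\sin(\psi_s-\psi_r),\qquad\psi(0)=\psi^0.
\]
Lead matrices are invariant under rescaling of time. Theorems~\ref{thm:main} and \ref{thm:thr}(i) and Step 1 therefore give
\[
L_{ij}=\mathcal L_{\phi(i)\phi(j)}(\Psi(t_*),T)+o(1)
\]
in probability, uniformly in $i$ and $j$.

The function $\mathcal L$ is real analytic. For $r\ne s$ and $\psi_r^0=\pi/2$, Taylor expansion gives
\[
\mathcal L_{rs}(\psi^0,T)=\frac{T^3}{12}\,\dot\psi_r(0)^2\,\dot\psi_s(0)\cos\psi_s^0+O(T^4).
\]
On the slice $\psi^0_r=\pi/2$, the trigonometric polynomials $\dot\psi_r(0)$ and $\dot\psi_s(0)$ have the nonzero means $\nu_r$ and $\nu_s$. So the leading coefficient is nonzero for some $\psi^0$, and for that $\psi^0$ the zeros in $T$ form a discrete set. We exclude these sets for all pairs $r\ne s$.

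For any other $T$, each $\mathcal L_{rs}(\cdot,T)$ is a nonzero analytic function on the torus, so its zero set has measure zero. By Theorem~\ref{thm:thr}(i), every subsequential limit of $\min_{r\ne s}|\mathcal L_{rs}(\Psi(t_*),T)|$ is almost surely positive. For $i\in G_r$ and $j\in G_s$, we compare the two columns on the rows in $G_r$ and use $\mathcal L_{rr}=0$. This gives
\[
D_{ij}\ge\sqrt m\,\big(|\mathcal L_{rs}(\Psi(t_*),T)|-o(1)\big).
\]
Together with \eqref{eq:within}, this shows that with high probability $D_{ij}\le\sqrt{N\epsilon_m}$ if and only if $\phi(i)=\phi(j)$.

\emph{Step 3: the iteration.} On this event, we show by induction on $k\le n$ that the $k$ medoids lie in distinct communities. This is trivial for $k=1$. If it holds for $k$, each community containing a medoid lies entirely in the cell of that medoid. If $k<n$, some cell meets two communities, so the stopping condition fails and the selected nodes lie in distinct communities. They belong to one cell, so neither lies in the community of another cell's medoid. This proves the claim for $k+1$. At $k=n$ each community contains exactly one medoid. The cells are then the communities, and the stopping condition holds.
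\end{proof}

\end{document}
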